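\documentclass[a4paper,11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Boxes}{\mathcal{B}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}
\title{A faster randomized algorithm for dense systems of difference constraints over a finite set}
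\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cifuentes, Soulignac, and Terlisky proved that $O(n+km)$ time suffices to solve $m$ difference constraints on $n$ unknowns that range over a common set of $k$ reals. We give a Las Vegas algorithm that lowers the dependence on $k$ for dense systems. For $k\le n^{1/8}$ and any fixed $\eta>0$, it takes $\tO(n+(nk)^{6/7}m^{4/7}k^{\eta})$ expected time, which is $\tO(k^{6/7+\eta}m)$ when $m=\Theta(n^2)$. For every $k=n^{O(1)}$, it takes $\tO(n^2k/\min\{n,k\}^{\varepsilon})$ expected time, where $\varepsilon>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

Let $X=\{x_1,\ldots,x_n\}$ be a set of unknowns and $D=\{d_1<\ldots<d_k\}$ be a set of reals. Let $S$ be a set of $m$ \emph{difference constraints} $e_{ij}\colon x_i-x_j\le b_{ij}$, with $b_{ij}\in\mathbb{R}$ and at most one constraint for each ordered pair $(i,j)$. A function $s\colon X\to D$ is \emph{feasible} when $s(x_i)-s(x_j)\le b_{ij}$ for all $e_{ij}\in S$. To \emph{solve} the system $(X,S)$ over $D$ is to output a feasible function, or $\bot$ if there is none. We work on a word RAM that can also add, subtract, and compare reals in unit time. We write $[t]=\{1,\ldots,t\}$, and $\tO$ hides factors polylogarithmic in $nk$.

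Fishburn~\cite{Fishburn} solved this problem, which arises in clock skew optimization, in $O(kmn)$ time. His algorithm starts with all the unknowns at $d_k$ and lowers them while some constraint is violated. Cifuentes, Soulignac, and Terlisky~\cite{CST} implemented it in $O(n+km)$ time. The same product of the number of constraints and the number of values appears in the bounds for arc consistency of monotonic constraints~\cite{VDT} and for integer programs with two variables per constraint~\cite{BR}. The algorithm of Comin and Rizzi~\cite{CR}, which allows unions of intervals as domains, takes $O(nm+n^2\log n+n^2k)$ time on our instances; see~\cite{SSV} for a comparison of such methods. As far as we know, $O(n^2k)$ is the best published bound for $m=\Theta(n^2)$.

In this note we show that the factor $k$ can be reduced polynomially for dense systems. For $k\le n^{1/8}$ and any fixed $\eta>0$, we solve the system in
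\[
 \tO\bigl(n+(nk)^{6/7}m^{4/7}k^{\eta}\bigr)
\]
expected time. This is $\tO(k^{6/7+\eta}m)$ for $m=\Theta(n^2)$. Up to logarithmic factors, it saves a power of $k$ over~\cite{CST} whenever $m\ge n^2/k^{c}$ for a constant $c<1/3$. For all $k=n^{O(1)}$ we obtain $\tO(n^2k/\min\{n,k\}^{\varepsilon})$ expected time, with a very small absolute constant $\varepsilon>0$. The answer is always correct. We claim no improvement for sparse systems or for bounded $k$, and our algorithm is not meant to be practical.

We start from the well-known translation of monotone constraints into a digraph of implications (see, e.g., Hochbaum and Naor~\cite{HN}). We shorten the paths of this digraph with the random pivots of Fineman~\cite{Fineman} and of Jambulapati, Liu, and Sidford~\cite{JLS}. The search radii shrink from level to level, as in Cao, Fineman, and Russell~\cite{CFR}, and the recursion stops early, as in Ashvinkumar et al.~\cite{ABPS}. Lemmas~\ref{lem:survivors}--\ref{lem:halving} adapt the arguments of these works. We cannot run their algorithms as they are, because the digraph is too large to be written down.

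The closest speedup for an implicit digraph is Jin's algorithm for NFA acceptance~\cite{Jin}. Like ours, it batches searches into matrix products and scans only the groups of vertices that a product singles out. His digraph is layered and repeats one Boolean matrix per letter. Ours has cycles, and its arcs depend on real thresholds. Our main new tool is a data structure that builds suitable Boolean matrices during the execution, by refining each $b_{ij}$ one bit at a time (Section~\ref{sec:small}). Its expensive queries are charged to progress in the structure, an idea also used by Larsen and Williams~\cite{LW}. We rely on two recent results, one for each of our bounds.

\begin{fact}[{Uzna\'nski~\cite[Theorem 1.1]{Uznanski}, in the form used in~\cite{Jin}}]\label{fact:mm}
For fixed $x,y,z>0$, the Boolean product of a $k^x\times k^y$ matrix and a $k^y\times k^z$ matrix can be computed in $k^{(xy+yz+zx)^2/(4xyz)+o(1)}$ time.
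\end{fact}

\begin{fact}[{Alman and Vassilevska Williams~\cite[Theorem 2]{AV}}]\label{fact:minplus}
There is a Las Vegas algorithm that computes the $(\min,+)$-product of two real $z\times z$ matrices in $O(z^{3-\delta})$ expected time, where $\delta=0.002$.
\end{fact}

\section{An algorithm based on shortcuts}\label{sec:algorithm}

We assume that $k\ge2$ and that $S$ has no constraint $e_{ii}$, as these can be checked beforehand. Let $N=nk$ and $V=[n]\times[k-1]$. The vertex $(i,p)$ stands for the statement $x_i\le d_p$, and the vertices with first coordinate $i$ form \emph{chain} $i$. The digraph $H$ on $V$ has the \emph{chain arcs} $(i,p)\to(i,p+1)$ and, for each $e_{ij}\in S$, the \emph{constraint arcs}
\[
 (j,q)\to(i,p)\qquad\text{whenever}\qquad d_{p+1}-d_q>b_{ij}.
\]
We call $i$ the \emph{head} and $j$ the \emph{tail} of $e_{ij}$. Let $A$ be the set of vertices $(i,p)$ such that $d_{p+1}-d_k>b_{ij}$ for some $e_{ij}\in S$.

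The digraph $H$ is \emph{monotone}: if $e_{ij}$ yields $(j,q)\to(i,p)$, then it yields $(j,q')\to(i,p')$ for all $q'\le q$ and $p'\ge p$. Moreover, if we reverse the arcs and rename each $(i,p)$ as $(i,k-p)$, we obtain the digraph of the constraints $x_j-x_i\le b_{ij}$ over $\{-d\mid d\in D\}$. Hence any procedure for forward searches also performs backward searches.

A \emph{box} is a nonempty set $\Pi\subseteq V$ whose intersection with each chain is an interval. If $\Pi$ meets chain $i$, then $\lo_i(\Pi)$ and $\hi_i(\Pi)$ are the least and greatest $p$ with $(i,p)\in\Pi$. A sequence of disjoint boxes is \emph{ordered} if, on every chain, the boxes that meet it appear in increasing order of $p$.

Algorithm~\ref{alg:main} stores a set $Z$ of arcs of the transitive closure of $H$. Distances are measured in $H\cup Z$, where the arcs in $Z$ have length $0$ and the others have length $1$. We write $\dist_\Pi$ for the distance in the subgraph induced by $\Pi$. The algorithm depends on a constant integer $L\ge1$ and on a number $1\le K\le N$, both chosen later. They determine
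\begin{gather*}
 \kappa=\lceil K^{1/L}\rceil,\qquad \mu=\lceil\sqrt{12\kappa\ln N}\,\rceil,\qquad \lambda=\mu^2,\qquad h=\mu^{L+2},\\
 \rho_r=N/\kappa^r,\qquad \pi_r=\lambda/\rho_r,\qquad R_r=\mu^{L+3-r}\qquad(0\le r\le L).
\end{gather*}
We may assume that $N$ exceeds any given constant depending on $L$. In particular, $\mu\ge3$.

\begin{algorithm}[ht]
\caption{One attempt to solve the system}\label{alg:main}
\begin{algorithmic}[1]
\Require a system $(X,S)$ and a set $D=\{d_1<\ldots<d_k\}$
\Ensure a feasible function, $\bot$, or \textsc{retry}
\State $Z:=$ the set of chain arcs
\For{each of $\lceil 9\ln N\rceil$ \emph{phases}}
  \State $\Boxes_0:=\{V\}$ and $Z':=\emptyset$
  \For{each \emph{level} $r:=0,\ldots,L-1$}
    \State Choose $R$ uniformly in $\{R_r+1,\ldots,2R_r\}$.
    \State Make each vertex of $\bigcup\Boxes_r$ a \emph{pivot} independently with probability $\min\{1,\pi_r\}$.
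    \For{each $\Pi\in\Boxes_r$ and each pivot $w\in\Pi$}
      \State $\Out(w):=\{v\in\Pi\mid\dist_\Pi(w,v)\le R\}$\label{step:out}
      \State $\In(w):=\{v\in\Pi\mid\dist_\Pi(v,w)\le R\}$\label{step:in}
      \State Add to $Z'$ the arcs from $\In(w)$ to $w$ and from $w$ to $\Out(w)$.
    \EndFor
    \State Split each $\Pi\in\Boxes_r$ into \emph{classes} by membership in all the sets $\Out(w)$ and $\In(w)$.
    \State Discard each class contained in some $\In(w)\cap\Out(w)$; the others form $\Boxes_{r+1}$.
  \EndFor
  \State Add to $Z'$ every arc of $H$ with both ends in the same box of $\Boxes_L$.\label{step:list}
  \State $Z:=Z\cup Z'$
\EndFor
\State $C:=$ the set of vertices at distance at most $2h$ from $A$\label{step:final}
\If{some arc of $H$ leaves $C$} \Return \textsc{retry}\label{step:check}\EndIf
\State $s(x_i):=d_{p_i}$ for each $i\in[n]$, where $p_i=\min(\{k\}\cup\{p\mid(i,p)\in C\})$
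\State \Return $s$ if it is feasible, and $\bot$ otherwise
\end{algorithmic}
\end{algorithm}

The chain arcs have length $0$. Thus, moving up a chain inside a box, we never leave a set $\Out(w)$ and never enter a set $\In(w)$. It follows that the classes are boxes. It also follows that $\Boxes_{r+1}$ is ordered if we keep the order of $\Boxes_r$ and sort the classes of each box by the number of sets $\Out(w)$ minus the number of sets $\In(w)$ that contain them.

\begin{theorem}\label{thm:main}
Consider a system of $m$ difference constraints on $n$ unknowns over a set of $k$ reals.
\begin{enumerate}[label=\alph*),ref=\alph*,itemsep=1pt,topsep=3pt]
 \item If Algorithm~\ref{alg:main} returns a function, then it is the pointwise greatest feasible function. If it returns $\bot$, then no feasible function exists.\label{thm:correct}
 \item For every fixed $\eta>0$, if $k\le n^{1/8}$, then the system can be solved by a Las Vegas algorithm in $\tO(n+(nk)^{6/7}m^{4/7}k^\eta)$ expected time.\label{thm:small}
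 \item There is an absolute constant $\varepsilon>0$ such that, for every fixed $c\ge1$, if $k\le n^c$, then the system can be solved by a Las Vegas algorithm in $\tO(n^2k/\min\{n,k\}^\varepsilon)$ expected time.\label{thm:large}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \ref{thm:correct})]
Every arc of $Z$ corresponds to a path of $H$. So, if Step~\ref{step:check} is passed, $C$ is exactly the set reachable from $A$ in $H$. Let $s'$ be feasible. If $s'(x_j)\le d_q$ and $d_{p+1}-d_q>b_{ij}$, then $s'(x_i)<d_{p+1}$, that is, $s'(x_i)\le d_p$. Taking $q=k$ shows that $s'$ satisfies the statements in $A$, and by induction it satisfies those in $C$. Hence $s'\le s$.

Suppose $s$ violates $e_{ij}$. If $p_i>1$, then $(i,p_i-1)$ belongs to $A$ (when $p_j=k$) or is an out-neighbor of $(j,p_j)\in C$, contradicting the choice of $p_i$. Thus $p_i=1$. A feasible $s'$ would then have $s'(x_i)-s'(x_j)\ge d_1-s(x_j)>b_{ij}$, so none exists.
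\end{proof}

Statements \ref{thm:small}) and \ref{thm:large}) are proved in Sections~\ref{sec:small} and~\ref{sec:large}. The rest of this section contains the analysis that they share.

Fix a level $r$, its radius $R$, and a path $T$ of $H\cup Z$ inside a box $\Pi\in\Boxes_r$. Write $u\Rightarrow v$ for $\dist_\Pi(u,v)\le R$. A vertex $w\in\Pi$ has one \emph{defect} for each arc $uv$ of $T$ with $w\Rightarrow u$ and $w\not\Rightarrow v$, and one for each arc $uv$ of $T$ with $v\Rightarrow w$ and $u\not\Rightarrow w$. It is \emph{regular} if it has no defects. In that case $\{v\in T\mid w\Rightarrow v\}$ is a suffix of $T$ and $\{v\in T\mid v\Rightarrow w\}$ is a prefix.

We call $T$ \emph{bridged} if, for some pivot $w$, its first vertex is in $\In(w)$ and its last vertex is in $\Out(w)$. A regular vertex $u$ is an \emph{in-survivor} (resp.\ \emph{out-survivor}) if $T$ is not bridged and $u\Rightarrow v$ (resp.\ $v\Rightarrow u$) for some $v\in T$ in the class of $u$.

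\begin{lemma}\label{lem:survivors}
Over the choice of the pivots, the number of in-survivors has expectation at most $2/\pi_r$, and it exceeds $\rho_{r+1}$ with probability at most $N^{-5}$. The same holds for out-survivors.
\end{lemma}

\begin{proof}
By symmetry, we consider in-survivors only. Let $W$ be the set of regular vertices $u$ with $u\Rightarrow v$ for some $v\in T$, and let $\alpha(u)$ be the position in $T$ of the first such $v$. For $u,w\in W$, say that $w$ \emph{kills} $u$ if $u\Rightarrow w$, or if $\alpha(w)\le\alpha(u)$ and $w\not\Rightarrow u$. This relation does not depend on the pivots.

No pivot $w\in W$ kills an in-survivor $u$. Indeed, take $v\in T$ in the class of $u$ with $u\Rightarrow v$. If $u\Rightarrow w$, then $v\Rightarrow w$, and $T$ is bridged because $w$ is regular and belongs to $W$. If $\alpha(w)\le\alpha(u)$, then $w\Rightarrow v$ by regularity, and so $w\Rightarrow u$.

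Each vertex of $W$ kills itself. Also, if $\alpha(w)\le\alpha(u)$, then $w$ kills $u$ when $w\not\Rightarrow u$, and $u$ kills $w$ otherwise. So, among any $t$ vertices of $W$, one has at least $(t+1)/2$ killers. Sort $W$ by nondecreasing number of killers. Its $t$-th vertex has more than $t/2$ killers, and is therefore an in-survivor with probability at most $e^{-\pi_rt/2}$. These bounds add up to at most $2/\pi_r$. For $t>\rho_{r+1}$, each is at most $e^{-\lambda/(2\kappa)}\le N^{-6}$.
\end{proof}

The two \emph{$r$-balls} of a vertex $v\in\Pi\in\Boxes_r$ are $\{u\mid\dist_\Pi(u,v)\le3R_r\}$ and $\{u\mid\dist_\Pi(v,u)\le3R_r\}$.

\begin{lemma}\label{lem:good}
Whatever $Z$ is when a phase begins, the following hold in that phase with probability $1-O(N^{-3})$:
\begin{enumerate}[(i),itemsep=1pt,topsep=3pt]
 \item for $0\le r\le L$, every $r$-ball has at most $\rho_r$ vertices, and\label{inv:balls}
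 \item for $0\le r<L$, level $r$ has at most $2\lambda\kappa^r$ pivots, with at most $2\lambda$ in each $r$-ball.\label{inv:pivots}
\end{enumerate}
\end{lemma}

\begin{proof}
Statement \ref{inv:balls} is trivial for $r=0$. Apply Lemma~\ref{lem:survivors} at level $r$ to each path that consists of one vertex $v$. All the vertices of its box are regular, and the path is bridged only if the class of $v$ is discarded. Otherwise, as $3R_{r+1}\le R$, one $(r+1)$-ball of $v$ consists of in-survivors and the other of out-survivors. A union bound gives \ref{inv:balls}.

Given \ref{inv:balls} for $r$, the expected number of pivots is at most $\lambda\kappa^r$ in total and at most $\lambda$ in each $r$-ball. By the Chernoff bound, each of the at most $2N+1$ conditions in \ref{inv:pivots} for $r$ fails with probability at most $e^{-\lambda/3}\le N^{-4}$.
\end{proof}

\begin{lemma}\label{lem:halving}
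Let $P$ be a path of length at most $h$ when a phase begins. After the phase, the expected distance from the first to the last vertex of $P$ is at most $h/2$.
\end{lemma}

\begin{proof}
We define vertex-disjoint subpaths of $P$, the \emph{strands} of level $r$, each inside a box of $\Boxes_r$. The only strand of level $0$ is $P$. A bridged strand is \emph{finished}. In any other strand of level $r$ we \emph{cut} the arcs whose ends lie in different classes, and we call the resulting subpaths its \emph{children}. The children in discarded classes are finished, and the others are the strands of level $r+1$.

After the phase, the first vertex of each finished subpath reaches its last vertex through a pivot at distance $0$. The strands of level $L$ get length $0$ by Step~\ref{step:list}. Hence the new distance is at most the number of cut arcs.

Let $t_r$ be one plus the number of arcs cut before level $r$, so there are at most $t_r$ strands of level $r$. For such a strand $T\subseteq\Pi$, let $\Near(T)$ be the set of vertices at distance at most $2R_r$ in $\Pi$ to or from some vertex of $T$. Let $z_r=\pi_r\sum_T|\Near(T)|$, summing over the strands of level $r$. If \ref{inv:balls} fails for one of $\Boxes_0,\ldots,\Boxes_r$, we set $t_r=z_r=0$ instead. A strand of length $\omega$ splits into at most $1+\omega/R_r$ subpaths of length at most $R_r$. Using one $r$-ball at each end of each subpath, \ref{inv:balls} gives
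\begin{equation}\label{eq:near}
 |\Near(T)|\le2\rho_r(1+\omega/R_r).
\end{equation}

Condition on the execution up to the construction of $\Boxes_r$, and suppose \ref{inv:balls} has held so far. An arc $uv$ produces a defect of $w$ only if it has length $1$ and $R$ equals $\dist_\Pi(w,u)$ or $\dist_\Pi(v,w)$, according to the kind of defect. Therefore the total number $f$ of defects, over all strands, satisfies
\[
 \E f\le2h\rho_r/R_r=2\rho_r\mu^{r-1}.
\]
Say that a pivot $w$ \emph{separates} an arc if $\Out(w)$ or $\In(w)$ contains exactly one of its ends. A pivot that is regular for $T$ separates at most two arcs of $T$, and none unless it lies in $\Near(T)$. A pivot with $f_w\ge1$ defects on $T$ separates at most $2f_w+2\le4f_w$ arcs of $T$. Let $f'$ be the number of arcs of strands that are separated by a pivot not regular for that strand. The pivots are independent of $R$, so $\E f'\le4\pi_r\E f\le8\mu^{r+1}$, and
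\begin{equation}\label{eq:t}
 \E t_{r+1}\le t_r+2z_r+8\mu^{r+1}.
\end{equation}

To bound $z_{r+1}$, call a strand of level $r+1$ \emph{repeated} if an earlier child of the same parent lies in its class. The non-repeated strands with parent $T$ lie in different classes, so their sets $\Near$ are disjoint. As $2R_{r+1}\le R$, each vertex of these sets is a survivor of $T$ or has a defect on $T$. By Lemma~\ref{lem:survivors}, their expected total size, over all $T$, is at most $4t_r/\pi_r+\E f$.

The arc that precedes a repeated strand is cut. It is not separated by a regular pivot, since such a pivot would distinguish the strand from all the earlier children. So there are at most $f'$ repeated strands. Applying \eqref{eq:near} to them at level $r+1$, and using $\kappa\le\lambda=\mu^2$, we obtain
\begin{equation}\label{eq:z}
 \E z_{r+1}\le\pi_{r+1}\Bigl(\frac{4t_r}{\pi_r}+\E f+2\rho_{r+1}\Bigl(\E f'+\frac{h}{R_{r+1}}\Bigr)\Bigr)\le4\mu^2t_r+20\mu^{r+3}.
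\end{equation}

The bounds on $\E t_{r+1}$ and $\E z_{r+1}$ hold trivially if \ref{inv:balls} has already failed. Since $t_0=1$ and $z_0\le\mu^2$, induction on \eqref{eq:t} and \eqref{eq:z} gives the unconditional bounds $\E t_r=O(\mu^{r+1})$ and $\E z_r=O(\mu^{r+2})$, with constants depending only on $L$. By Lemma~\ref{lem:good}, the expected new distance is at most $\E t_L+O(hN^{-3})=O(h/\mu+hN^{-3})$. This is at most $h/2$ for large $N$.
\end{proof}

\begin{lemma}\label{lem:success}
With probability $1-o(1)$, statements \ref{inv:balls} and \ref{inv:pivots} hold in every phase and Algorithm~\ref{alg:main} does not return \textsc{retry}.
\end{lemma}

\begin{proof}
The first part follows from Lemma~\ref{lem:good}. Let $v$ be reachable from $A$. Let $\Lambda$ be its current distance from $A$ if this distance exceeds $2h$, and $\Lambda=0$ otherwise. If $\Lambda>0$, split a shortest path into $\lceil\Lambda/h\rceil$ paths of length at most $h$. By Lemma~\ref{lem:halving}, one phase reduces the distance to at most $(\Lambda+h)/2\le3\Lambda/4$ in expectation. Distances never grow, so at the end $\E\Lambda\le N(3/4)^{9\ln N}=o(1/N)$. By Markov's inequality and a union bound, $C$ contains every reachable vertex with probability $1-o(1)$.
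\end{proof}

We call an attempt \emph{good} if \ref{inv:balls} and \ref{inv:pivots} hold in every phase. It suffices to bound the expected time of good attempts. Indeed, we can interrupt each attempt at ten times that bound, and repeat until we get an answer other than \textsc{retry}. By Lemma~\ref{lem:success} and Markov's inequality, the expected number of attempts is $O(1)$.

Two tasks dominate the running time. The first arises in Step~\ref{step:out}, and symmetrically in Step~\ref{step:in}. We grow the sets $\Out(w)$ of a level simultaneously, in $R$ \emph{rounds}. Each pivot $w$ keeps a set $C_w$, which starts as the closure of $\{w\}$ under the arcs of $Z$ inside its box. A round begins with an \emph{expansion}, which adds to each $C_w$ the vertices of its box that receive a constraint arc from $C_w$. The round then closes $C_w$ under $Z$ again, inside the box. On each chain $j$ that it meets, $C_w$ is a suffix of the interval of the box; let $(j,a_w(j))$ be its first vertex when the round begins. By monotonicity, the expansion needs only the arcs that leave these vertices. In a good attempt, level $r$ has at most $Q_r=4\lambda\kappa^rR_r$ pairs of a pivot and a round, and
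\begin{equation}\label{eq:rounds}
 R_rQ_r=4\kappa^r\lambda^{L+4-r}=\tO(\kappa^4K).
\end{equation}

The second task is the \emph{listing}, for Step~\ref{step:list}, of all \emph{live pairs}. These are the pairs $(\Pi,e_{ij})$ such that $\Pi\in\Boxes_L$ contains both ends of an arc of $e_{ij}$. By monotonicity, a pair is live exactly when $\Pi$ meets chains $i$ and $j$ and $e_{ij}$ yields $(j,\lo_j(\Pi))\to(i,\hi_i(\Pi))$.

\begin{lemma}\label{lem:common}
A good attempt has at most $N^2/K$ live pairs in each phase. Apart from the expansions and the listings, it takes $\tO(\kappa^4(N^2/K+nK+m\sqrt K))$ time.
\end{lemma}

\begin{proof}
By \ref{inv:balls}, the boxes of $\Boxes_L$ contain at most $N\rho_L\le N^2/K$ arcs, which bounds the number of live pairs. By monotonicity, these arcs can be generated from the live pairs in constant time each. By \ref{inv:pivots}, each vertex lies in at most $4\lambda$ of the sets $\In(w)$ and $\Out(w)$ of a level. So the classes can be found and sorted in $\tO(\kappa N)$ time, and $|Z|=\tO(\kappa N+N^2/K)$. The closures scan each arc of $Z$ at most $4\lambda$ times per level. Writing down the vectors $a_w$ takes $O(nQ_r)$ time per level. Steps~\ref{step:final} and~\ref{step:check} take $2h+1=\tO(\kappa\sqrt K)$ rounds, each with one binary search per constraint, plus one scan of $Z$ in total. Computing $A$ and testing $s$ take $O(N+m)$ time. The bound follows from \eqref{eq:rounds} and $K\le N$.
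\end{proof}

\section{An implementation for small sets}\label{sec:small}

In this section we prove Theorem~\ref{thm:main}\ref{thm:small}), so $n\ge k^8$. We may assume $m\ge1$. Let
\[
 B=(nk)^{6/7}m^{4/7},\qquad g=km/B,\qquad\sigma=n^2/m\ge1.
\]
Then $k=g^7\sigma^3$ and $B=n^2k/(g\sigma)\ge m$. If $g\le1$ or $k\le\log^4N$, the algorithm of~\cite{CST} already takes $\tO(n+B)$ time, so we assume otherwise. We choose
\[
 K=kg^4\sigma^2,\qquad\ell=\lceil g\rceil,\qquad\tau=\lceil g^3\sigma\rceil.
\]
From $k=g^7\sigma^3$ and $g,\sigma\ge1$ we get
\begin{equation}\label{eq:params}
\begin{gathered}
 g\le k^{1/7},\qquad g\sigma\le k^{1/3},\qquad\tau=O(k^{3/7}),\qquad K\le k^{5/3},\\
 n\le m\le n^2\le B,\qquad m\sqrt K\le B,\qquad\tau N^2/K=O(B).
\end{gathered}
\end{equation}
Fact~\ref{fact:mm} gives the exponent $16$ for $(x,y,z)=(4,8,8)$, and the exponent $7/3+63/8$ for $(x,y,z)=(7/3,9/5,63/8)$. By splitting matrices into blocks, we obtain the following bounds for Boolean products.
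\begin{enumerate}[label=(M\arabic*),itemsep=1pt,topsep=3pt]
 \item A $k^4\times n$ matrix times an $n\times n$ matrix takes $n^2k^{o(1)}$ time.\label{mm:thin}
 \item A $t\times\lceil k^{9/5}\rceil$ matrix times a $\lceil k^{9/5}\rceil\times n$ matrix takes $(t+k^{7/3})nk^{o(1)}$ time.\label{mm:window}
\end{enumerate}

\paragraph{The data structure.}
Sort the distinct differences $d_{p+1}-d_q$, for $p,q\in[k-1]$, and let $\theta(p,q)\ge1$ be the rank of $d_{p+1}-d_q$. For $e=e_{ij}$, let $\beta_e$ be the number of these differences that are at most $b_{ij}$. All this takes $\tO(k^2+m)$ time. The constraint $e$ yields $(j,q)\to(i,p)$ if and only if $\theta(p,q)>\beta_e$.

All the numbers $\theta(p,q)$ and $\beta_e$ lie in $I^*=\{0,\ldots,2^{\lceil2\log_2k\rceil}-1\}$. The \emph{dyadic} subintervals of such a range are those obtained by repeated halving. For each constraint $e$ we keep a dyadic interval $I_e\ni\beta_e$, initially $I^*$. We say that $e$ is \emph{undecided at} $(p,q)$ if $\min I_e<\theta(p,q)\le\max I_e$. This requires $|I_e|\ge2$.

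We also keep a growing collection of \emph{groups}, initially empty. A group $M$ consists of:
\begin{itemize}[itemsep=1pt,topsep=3pt]
 \item a set $Y_M\subseteq[n]$ of tails, each with a \emph{color} $\chi_M(j)\in[k-1]$;
 \item a set of constraints with tails in $Y_M$, stored as a $|Y_M|\times n$ Boolean matrix, whose size $n|Y_M|$ is the \emph{area} of $M$;
 \item a function $\gamma_M$, computable in constant time, such that $\beta_e\le\gamma_M(i,\chi_M(j))$ for each $e=e_{ij}$ in $M$.
\end{itemize}
The group \emph{certifies} $(j,q)\to(i,p)$ if it contains $e_{ij}$ and $\theta(p,q)>\gamma_M(i,\chi_M(j))$. Every certified arc belongs to $H$. Since the threshold depends on $j$ only through its color, certified arcs can be followed with Boolean products.

Finally, split $[k-1]$ into $O(k/g)$ \emph{segments} of at most $\ell$ consecutive integers. A \emph{frame} is a partial function $F$ from $[n]$ to the segments, initially empty. The structure has a parameter $y>0$ and supports two operations.
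\begin{itemize}[itemsep=1pt,topsep=3pt]
 \item An \emph{assignment to $i$} sets or changes $F(i)$ in one frame $F$.
 \item A \emph{query} $(F,Y,a)$ takes a frame $F$, a nonempty set $Y\subseteq[n]$, and a partial function $a$ from $Y$ to $[k-1]$. It reports the set $U$ of constraints $e_{ij}$ such that $F(i)$ and $a(j)$ are defined and $e_{ij}$ is undecided at $(p,a(j))$ for some $p\in F(i)$. The query is \emph{heavy} if $|U|\ge n|Y|/y$. A heavy query then replaces $I_e$, for each $e\in U$, by its half that contains $\beta_e$, and creates new groups.
\end{itemize}

\begin{lemma}\label{lem:structure}
The structure can be implemented so that the following hold, provided that each $i\in[n]$ receives at most $\varphi\ge1$ assignments.
\begin{enumerate}[label=\alph*),ref=\alph*,itemsep=1pt,topsep=3pt]
 \item Between operations, if $e_{ij}$ yields $(j,q)\to(i,p)$, then either $e_{ij}$ is undecided at $(p,q)$ or some group certifies this arc.\label{ds:cover}
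 \item Each query creates $\tO(g)$ groups, and all the groups together have area $\tO(gym)$.\label{ds:area}
 \item The total time, including the time to report, is $\tO\bigl(\varphi m+gym+\sum(nk+n|Y|/y)\bigr)$, where the sum is over the queries.\label{ds:time}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a heavy query. For each $e=e_{ij}\in U$, pick some $p\in F(i)$ such that $e$ is undecided at $(p,a(j))$. Classify $e$ by the offset of $p$ within $F(i)$, by the size of the old $I_e$, and by whether the lower or the upper half is kept. Each of the $O(\ell\log k)$ resulting sets becomes a group $M$ with $Y_M=Y$ and $\chi_M(j)=a(j)$; the tails at which $a$ is undefined get any color. Within a group, $i$ determines $p$, and the old $I_e$ is the dyadic interval of the given size that contains $\theta(p,a(j))$. Thus $i$ and $\chi_M(j)$ determine the new $I_e$, and we let $\gamma_M(i,\chi_M(j))$ be its maximum. To evaluate $\gamma_M$, it is enough to store $p$ for each $i$.

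\ref{ds:cover}) Let $e=e_{ij}$. We have $\theta(p,q)>\beta_e\ge\min I_e$. If $e$ is not undecided at $(p,q)$, then $\theta(p,q)>\max I_e$. In particular $I_e\ne I^*$, and the group that received $e$ when $I_e$ was last halved certifies the arc.

\ref{ds:area}) Each $I_e$ is halved $O(\log k)$ times, so the heavy queries report $O(m\log k)$ constraints in total. Each of them creates $O(\ell\log k)$ groups of area $n|Y|\le y|U|$.

\ref{ds:time}) Each frame $F$ stores in a dictionary the constraints $e=e_{ij}$ for which $F(i)$ is defined, under the key $(j,F(i),I_e)$. An assignment to $i$ moves only the constraints with head $i$. A change of $I_e$ moves $e$ in at most $\varphi$ frames. These updates take $\tO(\varphi m)$ time in total. To answer a query, we go through each $j$ at which $a$ is defined, each $p\in[k-1]$, and each of the $O(\log k)$ dyadic intervals $I$ with $\min I<\theta(p,a(j))\le\max I$. We form the key made of $j$, the segment of $p$, and $I$, and we output the constraints stored under each distinct key. This takes $\tO(nk+|U|)$ time. For the queries that are not heavy, $|U|<n|Y|/y$. The output of the heavy queries and the area of the groups were bounded in~\ref{ds:area}).
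\end{proof}

Both tasks use frames that locate the upper ends of boxes. Let $\Pi_1,\ldots,\Pi_t$ be an ordered sequence with $t\le k^2$, and create one frame $F_J$ for each dyadic interval $J$ of indices. Fix a chain $i$. As $\hi_i$ increases along the boxes that meet this chain, $[t]$ splits into $O(k/g)$ intervals, on each of which all the defined values of $\hi_i$ lie in one segment. Split each such interval into $O(\log k)$ dyadic intervals $J$, and assign that segment to $F_J(i)$. This takes $\tO(k/g)$ assignments to each $i$, and $O(nk^2)$ further time. The \emph{frames of} a box are the $O(\log k)$ frames $F_J$ such that $J$ contains its index. For each chain $i$ that a box $\Pi$ meets, one of the frames of $\Pi$ maps $i$ to the segment of $\hi_i(\Pi)$.

\begin{lemma}\label{lem:expansions}
In a good attempt, all the expansions of one level take $\tO(\kappa^4k^{o(1)}B)$ time.
\end{lemma}

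\begin{proof}
We treat the forward searches of level $r$; the backward searches are symmetric. By \ref{inv:pivots}, there are $O(K\log N)$ pivots. This is at most $k^2$, by \eqref{eq:params} and $k>\log^4N$. Start a new structure with $y=Q_rn^2/B$. Build the frames of the boxes that contain pivots, and give each pivot $w$ a private frame $F_w$.

Consider a round, with its vectors $a_w$. To \emph{apply} a group $M$, we form a matrix with one row for each of the at most $k^4$ triples $(w,\chi,q)$. This row indicates the tails $j$ with $\chi_M(j)=\chi$ and $a_w(j)=q$. We multiply this matrix by the matrix of $M$. For each $1$ in row $(w,\chi,q)$ and column $i$ of the product, we add to $C_w$ the vertices $(i,p)$ of its box with $\theta(p,q)>\gamma_M(i,\chi)$. They form a suffix, which we find by binary search and record by its first vertex. In this way we follow, inside the box of each $w$, exactly the arcs certified by $M$ that leave the vertices $(j,a_w(j))$. By \ref{mm:thin}, this takes $\tO(n^2k^{o(1)})$ time.

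The expansion first applies all the existing groups. It then gives each pivot $w$ a turn, consisting of the following steps.
\begin{enumerate}[1.,itemsep=1pt,topsep=3pt]
 \item For each chain $i$ on which the box $\Pi$ of $w$ has vertices outside $C_w$, let $(i,p_i)$ be the last such vertex. If the segment of $p_i$ is neither $F_w(i)$ nor the segment of $\hi_i(\Pi)$, assign it to $F_w(i)$.
 \item Query $(F,[n],a_w)$ for $F=F_w$ and for each frame $F$ of $\Pi$. For each reported $e_{ij}$, add to $C_w$ the vertices of $\Pi$ that receive an arc of $e_{ij}$ from $(j,a_w(j))$.
 \item Apply the groups created by these queries, for all the pivots.
\end{enumerate}

Every added vertex belongs in the expansion. Conversely, suppose $e_{ij}$ yields $(j,a_w(j))\to(i,p)$, where $(i,p)\in\Pi$ is not in $C_w$ when the turn of $w$ begins. Then $p\le p_i$, so $e_{ij}$ also yields $(j,a_w(j))\to(i,p_i)$. This arc is not certified, because all the existing groups have been applied and $(i,p_i)\notin C_w$. By Lemma~\ref{lem:structure}\ref{ds:cover}), $e_{ij}$ is undecided at $(p_i,a_w(j))$. Its interval does not change until it is reported, and one of the queried frames maps $i$ to the segment of $p_i$. Hence $e_{ij}$ is reported during this turn, and $(i,p)$ is added.

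We now bound the time. For fixed $w$ and $i$, the index $p_i$ never increases, so each segment is assigned to $F_w(i)$ at most once. When this happens, $\hi_i(\Pi)$ lies in a later segment, so the first vertex of the next segment of chain $i$ belongs to $\Out(w)$. By \ref{inv:pivots}, each vertex belongs to at most $2\lambda$ sets $\Out(w)$. We can therefore take $\varphi=\tO(\kappa k/g)$, and $\varphi m=\tO(\kappa B)$. There are $\tO(Q_r)$ queries, so the sum in Lemma~\ref{lem:structure}\ref{ds:time}) is $\tO(Q_rnk+B)$. This is $\tO(\kappa^4B)$ by \eqref{eq:rounds} and \eqref{eq:params}.

Each group has area $n^2$ and is applied at most once in each of the at most $2R_r$ rounds. By Lemma~\ref{lem:structure}\ref{ds:area}), creating and applying the groups takes $\tO(R_rgym\,k^{o(1)})$ time. Finally, \eqref{eq:rounds} and $m/B=g/k$ give
\[
 R_rgym=R_rQ_r\,g^2n^2/k=\tO(\kappa^4g^6\sigma^2n^2)=\tO(\kappa^4B).\qedhere
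\]
\end{proof}

\begin{lemma}\label{lem:listing}
In a good attempt, each listing takes $\tO(k^{o(1)}B)$ time.
\end{lemma}

\begin{proof}
If a box meets at most $B/N$ chains, we test all the pairs of these chains, using an $n\times n$ table of the constraints. The boxes are disjoint, so this takes $O(B)$ time in total. The other boxes are \emph{large}, and there are at most $N^2/B=kg\sigma\le k^{4/3}$ of them.

Start a new structure with $y=g\sigma$ and build the frames of the large boxes. For each large box $\Pi$ and each of its frames $F$, query $(F,Y,a)$, where $Y$ is the set of chains that $\Pi$ meets and $a(j)=\lo_j(\Pi)$. Test directly whether each reported constraint forms a live pair with $\Pi$. The sets $Y$ of the different boxes have total size at most $N$. By Lemma~\ref{lem:structure}, the time is
\[
 \tO(km/g+g^2n^2+nk^{7/3}+nN/y)=\tO(B),
\]
and we obtain $\tO(gk^{4/3})$ groups of total area $\tO(g^2n^2)$. Let $(\Pi,e_{ij})$ be a live pair that has not been found. The constraint $e_{ij}$ was not reported by the query for $\Pi$ whose frame maps $i$ to the segment of $\hi_i(\Pi)$. By Lemma~\ref{lem:structure}\ref{ds:cover}), some group certifies $(j,\lo_j(\Pi))\to(i,\hi_i(\Pi))$.

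To find these pairs, we process each group $M$ as follows. Split $Y_M$ into at most $|Y_M|/k^{9/5}+k$ \emph{windows}, each having one color and at most $\lceil k^{9/5}\rceil$ tails. Consider a window $W$ of color $\chi$. For each large box $\Pi$ and each $q\in[k-1]$, split $\{j\in W\mid\lo_j(\Pi)=q\}$ into \emph{chunks} of $\tau$ tails, the last of which may be smaller. Each chain meets fewer than $k$ boxes, so $W$ has at most $k|W|/\tau+k^{7/3}$ chunks. One product of type \ref{mm:window} tells us, for each chunk and each $i$, whether $M$ contains a constraint $e_{ij}$ with $j$ in the chunk. Suppose that it does, that the box $\Pi$ of the chunk meets chain $i$, and that $\theta(\hi_i(\Pi),q)>\gamma_M(i,\chi)$. Then we scan the chunk and output $(\Pi,e_{ij})$ for every such constraint. All these pairs are live, and they include all those whose arc is certified by $M$.

Every scan outputs a live pair, and each constraint belongs to $O(\log k)$ groups. By Lemma~\ref{lem:common} and \eqref{eq:params}, the scans take $\tO(\tau N^2/K)=\tO(B)$ time. Up to a factor $\tO(k^{o(1)})$, forming the chunks and computing the products of $M$ costs
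\[
 n\Bigl(\frac{k|Y_M|}{\tau}+k^{7/3}\Bigl(\frac{|Y_M|}{k^{9/5}}+k\Bigr)\Bigr)=O\Bigl(\frac{k}{\tau}\,n|Y_M|+nk^{10/3}\Bigr),
\]
because $k^{8/15}\le k^{4/7}=O(k/\tau)$. The sum over all the groups is $\tO(g^2n^2k/\tau+nk^5)=\tO(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{thm:small})]
By \eqref{eq:params}, the bound of Lemma~\ref{lem:common} is $\tO(\kappa^4B)$. There are $O(\log N)$ phases with $L$ levels each. By Lemmas~\ref{lem:expansions} and~\ref{lem:listing}, a good attempt takes $\tO(\kappa^4k^{o(1)}B)$ time. Since $\kappa^4=O(k^{20/(3L)})$, it suffices to take $L=\lceil7/\eta\rceil$.
\end{proof}

\section{An implementation for large sets}\label{sec:large}

For larger $k$, the terms of the form $nk^{O(1)}$ in Section~\ref{sec:small} are no longer negligible. We keep Algorithm~\ref{alg:main} and perform both tasks with $(\min,+)$-products.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{thm:large})]
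Let $\nu=\min\{n,k\}$ and $K=k\nu^{\delta/4}$, with $\delta$ as in Fact~\ref{fact:minplus}. The bound of Lemma~\ref{lem:common} is then $\tO(\kappa^4n^2k/\nu^{\delta/4})$.

Split $[n]$ into $\lceil n/z\rceil$ blocks of size at most $z\le n$, and suppose we are given $t$ partial functions $a$ from $[n]$ to $[k-1]$. For each $a$, each $i$, and each block, we want the minimum of $d_{a(j)}+b_{ij}$ over the $j$ in the block for which both terms are defined. These minima are given by $\lceil t/z\rceil\lceil n/z\rceil^2$ $(\min,+)$-products of $z\times z$ matrices, in which a sufficiently large real replaces each undefined entry. By Fact~\ref{fact:minplus}, their expected cost is
\begin{equation}\label{eq:blocks}
 O\bigl((t+z)n^2/z^\delta\bigr).
\end{equation}

An expansion adds a vertex $(i,p)$ of the box of $w$ to $C_w$ exactly when $d_{p+1}>\min_j(d_{a_w(j)}+b_{ij})$. We use \eqref{eq:blocks} once per round, with $z=\lceil\sqrt\nu\,\rceil$. We have $z=O(\sqrt K)$ and $R_r=\tO(\kappa^2\sqrt K)$. By \eqref{eq:rounds}, the expansions of level $r$ take expected time
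\[
 \tO\bigl((Q_r+R_rz)n^2/z^\delta\bigr)=\tO(\kappa^4n^2k/\nu^{\delta/4}).
\]

For a listing, let $g=\nu^{\delta^2/16}$ and $z=\lceil\nu^{\delta/8}\rceil$, so that $z^\delta\ge g^2$. In the boxes that meet at most $n/g$ chains we test all the pairs of chains, in $O(n^2k/g)$ total time. At most $kg$ boxes remain. We use \eqref{eq:blocks} on their functions $a(j)=\lo_j(\Pi)$, at an expected cost of $O(n^2k/g)$. If $\Pi$ meets chain $i$, then a block contains a $j$ for which $(\Pi,e_{ij})$ is live exactly when its minimum is less than $d_{\hi_i(\Pi)+1}$. We scan only these blocks. By Lemma~\ref{lem:common}, the scans take $O(zN^2/K)=O(n^2k/\nu^{\delta/8})$ time.

Altogether, a good attempt takes $\tO(\kappa^4n^2k/\nu^{\delta^2/16})$ expected time. As $K\le k^2\le\nu^{2c}$, we have $\kappa^4=O(\nu^{8c/L})$. The choice $L=\lceil256c/\delta^2\rceil$ proves the statement with $\varepsilon=\delta^2/32$.
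\end{proof}

\end{document}
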